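# A Gaussian Comparison Approach to Estimation in Large Sparse Contingency Tables

Claude

*Autonomous unpublished manuscript*

**Abstract.** A table with $K$ cells of comparable probability is to be estimated from $N$ observations, with small relative error in every cell, under a known constraint on the log probabilities. Suppose that $N$ is of order $K$, that the constraint set is star-shaped, and that the corresponding Gaussian sequence problem has a polynomial rate. We show that the minimax errors of the two problems then agree within a factor $O(\sqrt{\log K})$. No smoothness or ordering is assumed. For convex constraint sets and polynomial rates, in tables that may be far sparser, we determine up to constants the largest minimax error compatible with a given two-point modulus. In particular, the agreement can fail when $K$ is of order $N^{1+s}$, for any $s>0$.

## 1. Introduction

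With about one observation per cell, the probabilities of a table can be estimated only by using some assumed structure. Simonoff (1983), working in the sparse asymptotics of Fienberg and Holland (1973), asked for the strong property $\sup_i|\hat p_i/\pi_i-1|\to_p0$. He studied a one-dimensional table whose log probabilities have small second differences, and proposed constraints on cross-product ratios for higher dimensions. We consider the general question behind that work: given a constraint on the log probabilities, how small can the largest relative error be made?

Three lines of earlier work bear on this question. The first treats particular smoothness classes by kernels or local polynomials (Hall and Titterington, 1987; Dong and Simonoff, 1995; Aerts, Augustyns and Janssen, 1997). These methods average the counts of cells with similar probabilities.

The second is the theory of the modulus of continuity. For Gaussian observations with mean in a convex set, the difficulty of estimating a linear functional is that of the hardest two-point problem (Donoho, 1994). The same holds for sampled data when the class is convex in the probabilities (Donoho and Liu, 1991; Juditsky and Nemirovski, 2009; Polyanskiy and Wu, 2019). The usual assumptions about tables are of another kind. Log-linear models, bounds on odds ratios, log-concavity and total positivity are convex in the *log* probabilities, and are not preserved by mixing.

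The third is asymptotic equivalence with a Gaussian experiment. It holds when the expected counts are very large (Carter, 2002), or when a one-dimensional parameter function has smoothness above $1/2$ (Nussbaum, 1996; Grama and Nussbaum, 1998). The proofs for smooth classes localize the problem with a uniformly accurate pilot estimate. Under a general constraint, finding that pilot is the problem itself.

We obtain two results, both under Simonoff's assumption that the cell probabilities are within a fixed factor of each other.

First, let $N$ be of order $K$. Suppose the log probabilities can be estimated uniformly to within $K^{-a}$ from Gaussian data of variance $K^a$, for some $a>0$. Then the table can be transformed into asymptotically Gaussian observations of its log probabilities with variance $O(\log K)$, and this order is optimal (Theorem 2.1). For star-shaped classes with a polynomial Gaussian rate, the two minimax errors therefore agree within a factor $O(\sqrt{\log K})$.

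Second, let the class be convex and let $N=O(K)$. Suppose its modulus at $\delta=(\log K/N)^{1/2}$ is at most $\varepsilon$, where $\delta\le\varepsilon<1$. For each fixed integer $L\ge1$, the minimax error is then at most a constant times
$$\varepsilon\,(K/N)^{(L-1)/2}+\varepsilon^{L+2}/\delta .$$
For an explicit $L$ this bound, truncated at one, is attained by some convex class, up to a constant depending on $L$ (Theorem 2.7). Two-point problems thus determine every polynomial rate, within a factor $O(\sqrt{\log K})$, when $N$ is of order $K$. They do not when $K$ is of order $N^{1+s}$.

Several of our tools are familiar: polynomial bias correction (Birgé and Massart, 1995), moment matching (Lepski, Nemirovski and Spokoiny, 1999; Wu and Yang, 2016), tournaments of tests (Birgé, 2006), Lepski's (1991) method, and randomizations built from signed kernels (Lou, Bresler and Pananjady, 2024). The new step removes the need for a pilot. A poor estimate is used to produce a list containing one uniformly accurate vector. Tests that ignore small differences select a better estimate from the list, and this gives a much shorter list in the next round.

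## 2. Probability estimation

### 2.1 The model

For $x,y\in\mathbb R^K$ put
$$\langle x,y\rangle=K^{-1}\textstyle\sum_i x_iy_i,\qquad \|x\|^2=\langle x,x\rangle,\qquad \operatorname{osc}x=\max_i x_i-\min_i x_i .$$
Powers and absolute values of vectors are taken coordinatewise.

Fix $M>1$ and $\gamma\ge1$, and let $B=\log M$. A *model* is a nonempty set $\Theta\subset\mathbb R^K$, closed under addition of constants, with $\operatorname{osc}\theta\le B$ for all $\theta\in\Theta$. The table is multinomial with $N\le\gamma K$ observations and probabilities $\pi_i(\theta)=e^{\theta_i}/\sum_je^{\theta_j}$. We call $\theta$ *normalized* if $\theta_i=\log(K\pi_i)$, in which case $\|\theta\|_\infty\le B$.

Estimators may be randomized and may depend on $\Theta$. Let $R$ be the infimum of the $r$ for which some estimator satisfies
$$P_\theta\{\max_i|\log(\hat p_i/\pi_i)|\le r\}\ge3/4\quad\text{for all }\theta\in\Theta .$$
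Then $R\le B$, and for bounded errors this loss is equivalent to $\sup_i|\hat p_i/\pi_i-1|$. Define $G(v)$ in the same way for an observation from $\mathcal N(\theta,vI)$ and the loss $\operatorname{osc}(\hat\theta-\theta)$. If $\hat p=\pi(\hat\theta)$, then
$$\max_i|\log(\hat p_i/\pi_i)|\le\operatorname{osc}(\hat\theta-\theta)\le2\max_i|\log(\hat p_i/\pi_i)| .$$

A model is *star-shaped* if it contains a point $\theta^0$ and the segment from $\theta^0$ to each of its points. Convex models are star-shaped, as are models that bound the rank or the number of nonzero interactions. Shrinking the observation toward $\theta^0$ by a factor $\sigma\ge1$ shows that for such a model
$$G(\sigma^2v)\le\sigma G(v).\tag{2.1}$$

For upper bounds we take $\theta$ normalized and split the data into a fixed number $J$ of *batches*, with independent Poisson sizes of mean $N'=N/(2J)$. There are enough observations except with probability $e^{-cN}$, and we disregard this event. The counts in a batch are independent Poisson variables with means $(N'/K)e^{\theta_i}$. Each step uses fresh batches, so earlier estimates may be treated as fixed. Conversely, independent Poisson counts with means proportional to $\pi$ and total mean at least $2N$ yield the multinomial table by subsampling, except with probability $e^{-cN}$.

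Positive constants $c,C$ may change from line to line. They may depend on $M$, $\gamma$ and the fixed parameters $a$ and $L$ below, but never on $\Theta$. The same applies to $o(1)$ terms.

### 2.2 Sparse asymptotics

**Theorem 2.1.** *Let $K\to\infty$ with $\gamma^{-1}\le N/K\le\gamma$, and fix $a>0$.*

(a) *If $G(K^a)\le K^{-a}$, there is a randomization of the table whose law is within $o(1)$ in total variation of $\mathcal N(\theta,vI)$, uniformly over normalized $\theta\in\Theta$. Here $v=C_0\log K$ and $C_0=C_0(a,M,\gamma)$.*

(b) *For every model, there is a randomization of $\mathcal N(\theta,(16\log K)^{-1}I)$ whose law is within $o(1)$ of that of the table, uniformly over $\theta\in\Theta$.*

(c) *For $\Theta=\{\operatorname{osc}\theta\le K^{-1/8}\}$, which satisfies the assumption of* (a) *with $a=1/8$, the conclusion of* (a) *is false if $v=o(\log K)$.*

**Corollary 2.2.** *In this setting, if $\Theta$ is star-shaped and $G(1)\le K^{-a}$, then for large $K$*
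$$c\,G(1)/\sqrt{\log K}\le R\le C\,G(1)\sqrt{\log K}.$$

The assumption of a polynomial rate cannot be dropped; see Corollary 2.8(d). We need four lemmas, of which the first two hold whenever $N\le\gamma K$.

**Lemma 2.3.** *Let $n$ be Poisson with mean $\mu e^u$, where $0<\mu\le C$ is known and $|u|\le2B$. For $1\le k\le l\le L$ there is a function $P_{k,l}(n)$, not depending on $u$, with*
$$|EP_{k,l}-u^k|\le C|u|^{l+1},\qquad |P_{k,l}|\le C\mu^{-l},\qquad EP_{k,l}^2\le C\mu^{-l}.$$

**Proof.** For $0\le j\le l$ let $w_j(u)=\exp(ju-\mu e^u)=j!\,\mu^{-j}P(n=j)$. The Wronskian of these functions at zero is $e^{-(l+1)\mu}\prod_{i<j}(j-i)$, and their derivatives of order at most $l+1$ are bounded. Hence there are bounded $c_j$ such that $\sum c_jw_j$ has Taylor polynomial $u^k$ through order $l$. Take $P_{k,l}=\sum_jc_j\,j!\,\mu^{-j}1\{n=j\}$. □

**Lemma 2.4.** *Let $\eta>0$, $0<\alpha<1$ and a finite list $\mathcal L\subset\mathbb R^K$ be given. Suppose that some $t^*\in\mathcal L$ has $\|t^*-\theta\|_\infty\le\eta$. From one batch one can compute $\hat t\in[-B,B]^K$ such that, with probability at least $1-\alpha$,*
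$$\|(|\hat t-\theta|-3\eta)_+\|^2\le C\log(|\mathcal L|/\alpha)/N .$$

**Proof.** Truncate the members of the list to $[-B,B]^K$. For $t,t'\in\mathcal L$ let
$$w(t,t')=\operatorname{sign}(t-t')\,(|t-t'|-2\eta)_+,$$
$$S(t,t')=\textstyle\sum_jw_j(t,t')\{n_j-(N'/K)e^{(t_j+t_j')/2}\}.$$
Say that $t$ beats $t'$ if $S(t,t')\ge0$. Since $S$ is antisymmetric, one member of each pair beats the other.

Let $w=w(t^*,t')$. Where $w_j\neq0$, the number $\theta_j-(t^*_j+t'_j)/2$ has the sign of $w_j$ and absolute value at least $|w_j|/2$. So $S(t^*,t')$ has mean at least $cN\|w\|^2$, variance at most $CN\|w\|^2$, and bounded weights. By Bernstein's inequality, $t'$ beats $t^*$ with probability at most $\exp(-cN\|w\|^2)$.

Let $d(t)$ be the largest $\|w(t,t')\|$ over those $t'$ that beat $t$, and let $\hat t$ minimize $d$. With probability at least $1-\alpha$ we have $d(t^*)^2\le C\log(|\mathcal L|/\alpha)/N$. One of $\hat t,t^*$ beats the other, so $\|w(\hat t,t^*)\|\le d(t^*)$. Finally, $(|\hat t-\theta|-3\eta)_+\le|w(\hat t,t^*)|$. □

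**Lemma 2.5.** *Let $N/K\ge\gamma^{-1}$ and $v=C_0\log K$, with $C_0$ and $K$ large. Given $t\in[-B,B]^K$, one batch can be transformed into a vector $Y$ whose Kullback–Leibler divergence satisfies*
$$\mathrm{KL}\big(\mathrm{law}(Y),\mathcal N(\theta,vI)\big)\le C\{K\|(\theta-t)^{L+1}\|^2/v+K^{-1}\}.$$

**Proof.** Let $\phi$ be the standard normal density, and define polynomials $H_k$ by
$$\exp(xz-x^2/2)=\textstyle\sum_{k\ge0}x^kH_k(z).$$
Cauchy's estimate gives $|H_k(z)|\le2^{-k}e^{2|z|+2}$. Put $z_0=3\sqrt{\log K}$. For $1\le k\le L$, let $\tilde H_k$ be $H_k1\{|z|\le z_0\}$ minus its mean under $\phi$. That mean is $O(K^{-1})$, and $|\tilde H_k|\le Cz_0^k$.

In cell $j$ apply Lemma 2.3 with $\mu=(N'/K)e^{t_j}$ and $u=\theta_j-t_j$. Here $\mu\ge c$, so the $P_{k,L}$ are bounded. For large $C_0$,
$$\phi(z)\Big\{1+\sum_{k=1}^Lv^{-k/2}P_{k,L}(n_j)\tilde H_k(z)\Big\}$$
is therefore a probability density. Draw $z$ from it and set $Y_j=t_j+\sqrt v\,z$.

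The desired density of $z$ is $\phi(z)\sum_kx^kH_k(z)$, with $x=u/\sqrt v$ and $|x|\le1$. It is at least $\phi(z)e^{-|z|-1}$. The actual unconditional density differs from it by at most
$$C\phi(z)e^{2|z|}\big(|u|^{L+1}v^{-1/2}+1\{|z|>z_0\}+K^{-1}\big).$$
The chi-squared divergence, which bounds the Kullback–Leibler divergence, is thus at most $C(|u|^{2L+2}/v+K^{-2})$. Sum over the cells. □

**Lemma 2.6.** *Suppose an estimator has oscillation error at most $g$ with probability at least $2/3$ under $\mathcal N(\theta,kvI)$, where $k$ is a positive integer. Then another has error at most $3g$ with probability at least $1-e^{-k/18}$ under $\mathcal N(\theta,vI)$.*

**Proof.** Let $y$ be the observation and $\xi_1,\dots,\xi_k$ independent standard normal vectors. The vectors $y+\sqrt{kv}(\xi_i-\bar\xi)$ are independent $\mathcal N(\theta,kvI)$. Apply the estimator to each, and choose a result within $2g$ of more than half of the results. Hoeffding's inequality gives the claim. □

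**Proof of Theorem 2.1.** (a) Since $G$ is nondecreasing, we may assume $a\le1/3$. Put
$$L=\lceil3/a\rceil,\qquad s^2=K^{a/2},\qquad \eta=7K^{-a},\qquad \alpha=1/\log K,$$
and use $2L+1$ batches.

By Lemma 2.6 with $k=\lfloor K^{a/4}\rfloor$, there is an estimator $\Psi$ with oscillation error at most $6K^{-a}$, with probability $1-o(1)$, under $\mathcal N(\theta,(v+s^2)I)$. Shift its output to have the same average as its input. The average noise is $O_p(K^{a/4-1/2})$, so now $\|\Psi-\theta\|_\infty\le\eta$ with probability $1-o(1)$. Call this event success.

Suppose we have $t\in[-B,B]^K$ and a known bound $r\ge\|(\theta-t)^{L+1}\|$. Construct $Y$ by Lemma 2.5. Talagrand's (1996) inequality states that the squared quadratic Wasserstein distance from a law to $\mathcal N(\theta,vI)$ is at most $2v$ times its Kullback–Leibler divergence from that normal law. We can therefore write
$$Y=Y^0+w,\qquad Y^0\sim\mathcal N(\theta,vI),\qquad E\textstyle\sum_jw_j^2\le C(Kr^2+1).$$

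Let $\xi$ be an independent standard normal vector. By Markov's inequality, two things hold with probability $1-o(1)$. The estimate $\Psi(Y^0+s\xi)$ succeeds with conditional probability at least $1/2$ given $Y^0$, and
$$\textstyle\sum_jw_j^2/s^2\le H:=C(Kr^2+1)/(\alpha s^2).$$
Shifting $s\xi$ by $w$ changes its law by a likelihood ratio with second moment $\exp(\sum w_j^2/s^2)$. By the Cauchy–Schwarz inequality, $\Psi(Y+s\xi)$ then succeeds with conditional probability at least $e^{-H}/4$.

Form a list by evaluating $\Psi(Y+s\xi)$ for $\lceil4e^H/\alpha\rceil$ independent draws. With probability $1-o(1)$ it contains a success. Apply Lemma 2.4, and note that
$$|\hat t-\theta|^{L+1}\le C\{\eta^{L+1}+(|\hat t-\theta|-3\eta)_+\}.$$
For large $K$ we obtain, with probability $1-o(1)$,
$$\|(\theta-\hat t)^{L+1}\|\le K^{-a/5}r+C(\log\log K/K)^{1/2}.\tag{2.2}$$

Start with $t=0$ and $r=B^{L+1}$. After $L$ rounds of (2.2), $r^2\le C\log\log K/K$. A last use of Lemma 2.5 gives divergence $O(\log\log K/\log K)$, and Pinsker's inequality proves (a).

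(b) Now let $s^2=1/(16\log K)$. Subtract the average of the observation from every coordinate and add a common independent $\mathcal N(0,s^2/K)$ variable. This reduces the problem to $\sum\theta_j=0$, so that $\|\theta\|_\infty\le B$ and $\sum e^{\theta_j}\ge K$. It suffices to generate Poisson counts with means $\mu e^{\theta_j}$, where $\mu=2N/K$.

For $y\sim\mathcal N(\theta_j,s^2)$ and $\lambda=\mu e^y$, define
$$q_n(y)=\sum_{k\ge0}\frac{(-1)^k\lambda^{n+k}e^{-(n+k)^2s^2/2}}{n!\,k!}=\frac{\lambda^ne^{-n^2s^2/2}}{n!}F(\lambda e^{-ns^2}),$$
where $F(x)=\sum_k(-x)^ke^{-k^2s^2/2}/k!$. Then $\sum_nq_n=1$, and $Eq_n(y)$ is the required Poisson probability. As $s\to0$, $F(x)\to e^{-x}$ uniformly on bounded sets. So for large $K$ all $q_n(y)$ are positive when $y\le B+1$. In that case draw $n$ from $q_n(y)$, and otherwise put $n=0$.

The total variation error is at most $E[1+\sum_n|q_n(y)|;\ y>B+1]$. By exponential tilting, this is at most
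$$P(y>B+1)+\sum_{k\ge0}\frac{(2\mu e^{\theta_j})^k}{k!}P(y+ks^2>B+1).$$
The probabilities are at most $K^{-2}$ for $k\le8\log K$, and the remaining terms sum to $O(K^{-2})$. Summing over the cells proves (b).

(c) By adding noise we may assume $v\ge1$. Let the $\theta_j$ be independent and equal to $\pm\tau$ with equal probability, where $\tau=K^{-1/8}/2$. Choose $q=\lceil\sqrt K\rceil$ cells from the data, and let $A$ be the average of $\theta_j$ over them. In both experiments below the $\theta_j$ are independent given the data, so $A$ has conditional variance at most $\tau^2/q=o(\tau^4)$.

For Poisson counts with means $\mu e^{\theta_j}$, $\mu=2MN/K$, the likelihood ratio of $+\tau$ to $-\tau$ is at least $e^{-C\tau}$. Every posterior mean is thus at least $-C\tau^2$. Hence $P(A\ge-2C\tau^2)\to1$ for every choice based on these counts, and so for every choice based on the table.

For Gaussian data $y$, choose the $q$ smallest coordinates. Normalizing $\theta$ does not affect this choice. With probability tending to one, all the chosen $y_j$ lie below $-(v\log K/2)^{1/2}$. Their posterior means are $\tau\tanh(\tau y_j/v)$. If $v=o(\log K)$, it follows that $A/\tau^2\to-\infty$ in probability, which no randomization of the table can reproduce. □

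**Proof of Corollary 2.2.** By (2.1), the assumption of Theorem 2.1(a) holds with $2a/3$ in place of $a$. Lemma 2.6 then gives $R\le3G(50C_0\log K)$. Part (b) and Lemma 2.6 with $k=25$ give $G(1/(400\log K))\le6R$. Apply (2.1) to both inequalities. □

### 2.3 Convex models and sparser tables

From now on we assume only $N\le\gamma K$. Put
$$\delta=(\log K/N)^{1/2},\qquad b=(\gamma K/N)^{1/2}\ge1,$$
and define the modulus
$$\omega(x)=\sup\{\operatorname{osc}(\theta-\theta'):\ \theta,\theta'\in\Theta,\ \|\theta-\theta'\|\le x\}.$$

**Theorem 2.7.** *Let $\delta\le\varepsilon<1$, let $L$ be a positive integer, and put*
$$U_L=\varepsilon b^{L-1}+\varepsilon^{L+2}/\delta .$$
*There are $c,C,K_0$, depending only on $L,M,\gamma$, such that the following hold for $K\ge K_0$.*

(a) *Every convex model with $\omega(\delta)\le\varepsilon$ satisfies*
$$c\,\omega(\delta)/\sqrt{\log K}\le R\le C\,U_L .$$

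(b) *If $L$ is the least positive integer with $\varepsilon^{L+1}\le\delta b^L$, then some convex model with $\omega(\delta)\le\varepsilon$ has $R\ge c\min(1,U_L)$.*

The integer in (b) stays bounded if $\varepsilon\le N^{-a}$ for a fixed $a>0$.

**Corollary 2.8.** *Let $K$ be large. In* (a) *and* (b)*, let $\Theta$ be convex and $\varepsilon=\max\{\omega(\delta),\delta\}<1$.*

(a) *If $N/K\ge\gamma^{-1}$ and $\varepsilon\le K^{-a}$, then $R\le C\varepsilon$.*

(b) *However sparse the table, $R\le C(\varepsilon+\varepsilon^3/\delta)$. In particular, $R\le C\varepsilon$ if $\varepsilon\le\sqrt\delta$.*

(c) *If $K=\lceil N^{1+s}\rceil$ and $0<a<\min(1/6,s/2)$, there are convex models with $\omega(\delta)\le N^{-a}$ and $R\ge c$.*

(d) *If $N=K$, there are convex models with $\omega(\delta)\le\exp\{-(\log K)^{1/3}\}$ and $R\ge c$.*

By (2.3) below, every convex model has $G(K/N)\le C\max\{\omega(\delta),\delta\}$. Thus the models in (c) and (d) can be estimated consistently from Gaussian data of variance $K/N$, but not from the table.

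In the next two lemmas $\Theta$ is convex and $\max\{\omega(\delta),\delta\}\le\varepsilon<1$.

**Lemma 2.9.** *There is a linear map $(Tx)_i=\langle g_i,x\rangle$, with $\|g_i\|\le2\varepsilon/\delta$, that has the following property. Given $t\in[-B,B]^K$ and $1\le l\le L$, one can compute $z$ from one batch such that, with probability at least $1-K^{-1}$,*
$$\|\theta-z-Tw\|_\infty\le C\varepsilon b^{l-1}\quad\text{for some }w\text{ with }\|w\|\le C\|(\theta-t)^{l+1}\| .$$

**Proof.** We begin with the usual optimal recovery argument (Donoho, 1994). If $f\in\Theta-\Theta$ and $\|f\|\le\delta$, then $|f_i|\le\omega(\delta)+\delta\le2\varepsilon$. The set $\Theta-\Theta$ is convex and symmetric, so all its members satisfy $|f_i|\le2\varepsilon+(2\varepsilon/\delta)\|f\|$. By the minimax theorem there is $g_i$ with $\|g_i\|\le2\varepsilon/\delta$ and $|f_i-\langle g_i,f\rangle|\le2\varepsilon$ on $\Theta-\Theta$. Hence, for a fixed vector $\beta$,
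$$\|\theta-\beta-T\theta\|_\infty\le2\varepsilon\qquad\text{for all }\theta\in\Theta.\tag{2.3}$$
(For Gaussian data $y$ of variance $K/N$, the estimator $\beta+Ty$ therefore has error $O_p(\varepsilon)$.)

Let $u=\theta-t$, and let $X_j=P_{1,l}(n_j)$ be given by Lemma 2.3, where now $\mu$ is of order $b^{-2}$. Put $w=u-EX$, so that $|w|\le C|u|^{l+1}$.

Let $\tilde g_i$ be $g_i$ with all entries of absolute value above $h=\varepsilon/(\delta^2b^{l-1})$ set to zero. Since $EX$ is bounded,
$$|\langle g_i-\tilde g_i,EX\rangle|\le C\|g_i\|^2/h\le C\varepsilon b^{l-1}.$$
The statistic $\langle\tilde g_i,X\rangle$ has variance at most $C\|g_i\|^2b^{2l-2}/N$, and its summands are bounded by $Chb^{2l-2}/N$. Bernstein's inequality gives, with probability at least $1-K^{-1}$ and for all $i$,
$$|\langle\tilde g_i,X-EX\rangle|\le C(\|g_i\|b^{l-1}\delta+hb^{2l-2}\delta^2)\le C\varepsilon b^{l-1}.$$
Take $z_i=\beta_i+(Tt)_i+\langle\tilde g_i,X\rangle$. □

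**Lemma 2.10.** *Let $t\in[-B,B]^K$, and suppose that bounds $r_l\ge\|(\theta-t)^{l+1}\|$ are known for $1\le l\le k$, where $k\le L$. Let $\sigma$ run over the powers of two in $[1,1/\varepsilon]$, and let $l(\sigma)$ be the largest $l\le k$ with $b^{l-1}\le\sigma$. From two batches one can compute $t'\in[-B,B]^K$ such that, with probability $1-o(1)$,*
$$\|(\theta-t')^{l+1}\|\le C\Big(\varepsilon^{l+1}+\delta+\varepsilon^l\sum_\sigma\sigma^{l-1}r_{l(\sigma)}\Big),\qquad1\le l\le L.\tag{2.4}$$

**Proof.** We use the dual Sudakov inequality (Pajor and Tomczak-Jaegermann, 1986). For a seminorm $\nu$ on $\mathbb R^K$ and a standard normal vector $\xi$, it states that the Euclidean unit ball can be covered by $\exp\{C(E\nu(\xi))^2/x^2\}$ balls of $\nu$-radius $x$.

Take $\nu(\cdot)=\|T\cdot\|_\infty$, for which $E\nu(\xi)\le C(\varepsilon/\delta)(\log K/K)^{1/2}$. It follows that $\{Tw:\|w\|\le Cr\}$ has a uniform $\varepsilon\sigma$-net with at most $\exp(CNr^2/\sigma^2)$ points.

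For each $\sigma$, add this net, with $r=r_{l(\sigma)}$, to the vector $z$ that Lemma 2.9 gives for $l(\sigma)$ from the first batch. The resulting list contains a point within $\eta_\sigma=C\varepsilon\sigma$ of $\theta$. Apply Lemma 2.4 with $\alpha=K^{-1}$ to the second batch, and call the result $t^\sigma$. There are $O(\log K)$ scales, so all these steps succeed with probability $1-o(1)$.

Call $j$ *bad at scale $\sigma$* if $|t_j^\sigma-\theta_j|>4\eta_\sigma$, and let $\chi_\sigma$ be the indicator of these cells. Then
$$\|\chi_\sigma\|\le C(r_{l(\sigma)}/\sigma+\delta)/(\varepsilon\sigma).\tag{2.5}$$

For each $j$, intersect $[-B,B]$ with the intervals $[t^\sigma_j-4\eta_\sigma,\,t^\sigma_j+4\eta_\sigma]$ in decreasing order of $\sigma$, for as long as the intersection is nonempty. Let $t'_j$ be a point of the last nonempty intersection. If $j$ is not bad at any scale $\sigma'\ge\sigma$, then $|t_j'-\theta_j|\le8\eta_\sigma$. If $j$ is bad at the largest scale, where $\varepsilon\sigma>1/2$, we use $|t'_j-\theta_j|\le2B$. In all cases
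$$|t'-\theta|^{l+1}\le C\varepsilon^{l+1}\Big(1+\sum_\sigma\sigma^{l+1}\chi_\sigma\Big).$$
Take norms, and use (2.5) and $\sum_\sigma(\varepsilon\sigma)^l\le2$. □

**Lemma 2.11.** *There are $c>0$ and $K_0$, depending only on $M$ and $\gamma$, with the following property. Let $K\ge K_0$, let $0\le l\le(\log K)^{1/3}$ be an integer, and let $\delta\le\varepsilon^{l+1}<1$. Then some convex model has $\omega(\delta)\le\varepsilon$ and*
$$R\ge\min\big\{c,\ c^{\,l+1}\varepsilon^{l+2}/\delta,\ c^{\,l+1}\varepsilon b^l\sqrt{l!}\big\}.$$

**Proof.** Constants in this proof do not depend on $l$.

(1) *The model.* Let $n$ be the power of two in $(K/4,K/2]$, and let $q=\lfloor K^{1/(2l+2)}\rfloor$. Designate $n$ *ordinary* cells and $q$ other, *special* cells, none of them cell $K$. To the special cells $i$ assign orthogonal $\pm1$ vectors $h_i$ on the ordinary cells, each with sum zero. Let $\Theta$ consist of those $\theta$ with $\operatorname{osc}\theta\le B$ such that
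$$|\theta_j-\theta_K|\le\frac\varepsilon4\quad(j\text{ not special}),\qquad \theta_i-\theta_K=\frac{\varepsilon}{4\delta n}\sum_{j\text{ ordinary}}h_i(j)\theta_j\quad(i\text{ special}).\tag{2.6}$$
This model is convex. If $f\in\Theta-\Theta$ and $\|f\|\le\delta$, then $|f_i-f_K|\le\varepsilon/2$ for every $i$. Hence $\omega(\delta)\le\varepsilon$.

(2) *Two mixing laws.* Let $\nu_+$ and $\nu_-$ give mass $2^{-l}\binom{l+1}k$ to the point $k/(l+1)$, for even and for odd $k\in\{0,\dots,l+1\}$ respectively. Their moments agree through order $l$. For $0<\tau\le1$, the mean value theorem for finite differences gives
$$D(\tau):=\tfrac12\Big|\int\log(1+\tau x)\,d(\nu_+-\nu_-)\Big|\ge l!\Big(\frac{\tau}{4(l+1)}\Big)^{l+1}\ge(\tau/22)^{l+1}.$$
For a small constant $\kappa\le\min(1/4,B/2)$, let
$$\tau_0=\kappa\min\{\varepsilon,(\delta b^l\sqrt{l!})^{1/(l+1)}\}.$$
By continuity, choose $\tau\le\tau_0$ so that
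$$\Delta:=\varepsilon D(\tau)/(4\delta)=\min\{\varepsilon D(\tau_0)/(4\delta),\,B/8\}.$$
In either case $D(\tau)\ge c^{l+1}\delta$. It suffices to prove $R\ge\Delta/8$.

(3) *The prior.* Choose a special cell $\iota$ uniformly. For ordinary $j$ put $\theta_j=\log(1+\tau x_j)$, with $x_j$ drawn independently from $\nu_+$ or $\nu_-$ according to the sign of $h_\iota(j)$. Set the other nonspecial coordinates to zero, and define the special ones by (2.6).

Given $\iota$, the mean of $\theta_\iota$ is $\pm\Delta$, and the other special coordinates have mean zero. Since $\delta^{-2}\le\gamma K$, each has variance at most
$$\frac{\Delta^2\tau^2}{nD(\tau)^2}\le\frac{C\Delta^2}{K}D(\tau)^{-2l/(l+1)}\le C^{l+1}K^{-1/(l+1)}\Delta^2=o(\Delta^2/q).\tag{2.7}$$
So with probability $1-o(1)$ all special coordinates are within $\Delta/4$ of their means, and then $\theta\in\Theta$. Truncate the special coordinates to $[-B/4,B/4]$, which changes nothing on this event.

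(4) *The information.* Observe Poisson counts with means $\mu e^{\theta_j}$, where $\mu=2MN/K=2M\gamma/b^2$. Let $Q_\pm$ be the two possible laws of an ordinary count given $\iota$, and let $Q$ be Poisson$(\mu)$. Then $Q_-\ge e^{-\mu}Q$, and
$$\sum_{k\ge0}\frac{(Q_+(k)-Q_-(k))^2}{Q(k)}=\iint e^{\mu\tau^2xx'}\,d(\nu_+-\nu_-)(x)\,d(\nu_+-\nu_-)(x')\le\sum_{k>l}\frac{(\mu\tau^2)^k}{k!}.$$
The mutual information between $\iota$ and the ordinary counts is therefore at most
$$\frac{Cn(\mu\tau^2)^{l+1}}{(l+1)!}\le(C\kappa^2)^{l+1}\frac{\log K}{l+1}\le\frac{\log q}{10},$$
if $\kappa$ is small. The special counts add at most their expected divergence from independent Poisson$(\mu)$ counts. This is at most $C\sum_{i\text{ special}}E\theta_i^2$, which is bounded by (2.7). By Fano's inequality, $\iota$ cannot be identified with probability above $1/10+o(1)$.

An estimator with error $r<\Delta/8$ would identify $\iota$ with probability at least $3/4-o(1)$, by maximizing $|\log(\hat p_i/\hat p_K)|$ over the special cells. Hence $R\ge\Delta/8$. □

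**Proof of Theorem 2.7.** (a) The divergence between $\pi(\theta)$ and $\pi(\theta')$ is at most $M\|\theta-\theta'\|^2/2$. If $\|\theta-\theta'\|\le(2MN)^{-1/2}$, the laws of the two tables are thus less than $1/2$ apart in total variation, which forces $\operatorname{osc}(\theta-\theta')\le4R$. By convexity $\omega(x)/x$ is nonincreasing, and the lower bound follows.

For the upper bound we may assume $\varepsilon b^{L-1}\le1$, since $R\le B$. With $k=l=1$, Lemma 2.10 replaces $r_1$ by
$$C\{\varepsilon^2+\delta+r_1\varepsilon\log(e/\varepsilon)\}.$$
Three such rounds, started at $t=0$, give $r_1\le C(\varepsilon^2+\delta)$.

Suppose that for some $k<L$ we have an estimate with
$$r_l\le C(\varepsilon^{l+1}+\delta),\qquad1\le l\le k.\tag{2.8}$$
Apply Lemma 2.10. For $l\le k+1$, the last term of (2.4) is at most
$$C\delta\varepsilon\sum_\sigma(\varepsilon\sigma)^{l-1}+C\varepsilon^{l+1}\sum_\sigma\sigma^k\varepsilon^{l(\sigma)}.$$
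The first part is at most $C\delta$. In the second sum, the scales with $l(\sigma)=j<k$ satisfy $\sigma<b^j$, and contribute at most $2(\varepsilon b^k)^j\le2$. Those with $l(\sigma)=k$ contribute at most $\sum(\varepsilon\sigma)^k\le2$. So the new estimate satisfies (2.8) with $k+1$ in place of $k$.

After $L+2$ rounds in all, $r_L\le C(\varepsilon^{L+1}+\delta)$. Apply Lemma 2.9 once more, with $l=L$. Since $\|Tw\|_\infty\le2\varepsilon\|w\|/\delta$, we have with probability $1-o(1)$
$$\|z-\theta\|_\infty\le C\varepsilon b^{L-1}+C(\varepsilon/\delta)(\varepsilon^{L+1}+\delta)\le CU_L .$$
Take $\hat p=\pi(z)$.

(b) We have $\varepsilon^L\ge\delta b^{L-1}$, by the choice of $L$ or, if $L=1$, by assumption. Lemma 2.11 with $l=L-1$ gives a model with $R\ge c\min(1,\varepsilon b^{L-1})$. This suffices if $\varepsilon^{L+1}<\delta$, since the second term of $U_L$ is then less than the first. Otherwise the lemma with $l=L$ gives a model with $R\ge c\min(1,\varepsilon^{L+2}/\delta)$, and we take the worse of the two models. □

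**Proof of Corollary 2.8.** For (a) take $L=\lceil1/(2a)\rceil$, and for (b) take $L=1$. In (c), with $\varepsilon=N^{-a}$, both $\varepsilon^3/\delta$ and $\varepsilon b$ tend to infinity. So $U_L\ge1$ for every $L$, and Theorem 2.7(b) applies with bounded $L$. For (d), use Lemma 2.11 with $\varepsilon=\exp\{-(\log K)^{1/3}\}$ and $l=\lfloor(\log K)^{1/3}\rfloor$. The last two terms in its minimum tend to infinity. □

## 3. Applications

For a convex model, Theorem 2.7 reduces the statistical problem to a deterministic inequality between two norms.

### 3.1 Ordered categories

Consider Simonoff's constraint $|\theta_{i-1}-2\theta_i+\theta_{i+1}|\le\Lambda K^{-2}$, with $\Lambda$ fixed. On any $w$ consecutive cells, a difference $f$ of two such vectors is within $C(w/K)^2$ of a linear function. Hence
$$\|f\|_\infty\le C(w/K)^2+C(K/w)^{1/2}\|f\|,$$
and $\omega(\delta)\le C\delta^{4/5}$. Corollary 2.8(b) recovers the familiar rate $(\log K/N)^{2/5}$.

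### 3.2 Log-linear models

Let $\Theta$ be the part of a subspace $V$, containing the constants, on which $\operatorname{osc}\theta\le B$. Put $D=\sup_{0\ne f\in V}\|f\|_\infty^2/\|f\|^2$. For a hierarchical model, symmetry gives $D=\dim V$.

Here $\omega(\delta)\le2\sqrt D\,\delta$. If $N$ is of order $K$ and $D\le K^{1-a}$, Corollary 2.8(a) gives
$$R\le C(D\log K/N)^{1/2}.$$
The standard argument, which converts a mean square bound into a uniform one, needs $D^2=o(N)$ for consistency (see Barron and Sheu, 1991).

For example, take $d$ binary variables and allow all interactions of order at most $\rho d$, with $\rho<1/2$ fixed. Then $D\le K^{h(\rho)}$, where $h(\rho)<1$ is the binary entropy. So all cells can be estimated at a polynomial rate from one observation per cell on average.

### 3.3 Tests and confidence bands

Theorem 2.1(a) is a statement in total variation. Under its assumptions, any test, confidence band or adaptive estimator for $\mathcal N(\theta,vI)$ can be applied to the randomized table. All its error probabilities change by $o(1)$, uniformly over the model.

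## 4. Higher dimensional tables

Consider a $d$-way table with $m$ categories for each variable, where $d\ge2$ is fixed. Let $K=m^d$ and $\gamma^{-1}\le N/K\le\gamma$. Write $\nabla_j$ for the first difference in the $j$th index, and put
$$\Theta_1=\{\theta:\ \operatorname{osc}\theta\le B,\ \|\nabla_1\cdots\nabla_d\theta\|_\infty\le\Lambda/K\}.$$
This bounds the local cross-product ratios penalized in Section 4 of Simonoff (1983), and imposes no smoothness on interactions of lower order.

Let $\Theta_2$ consist of the vectors that belong to $\Theta_1$ after some unknown reordering of the categories of each variable. This model is star-shaped, and it makes sense for nominal variables. Constants may now depend on $d$ and $\Lambda$.

**Theorem 4.1.** *For large $m$, $R\le C(\log m/m)^{1/2}$ for $\Theta_1$, and $R\le m^{-c}$ for $\Theta_2$.*

**Proof.** Let $E_j$ average over the $j$th index, and put $f^*=\prod_j(I-E_j)f$. Then $f-f^*$ is a signed sum of averages over at least $m$ cells, so $\|f-f^*\|_\infty\le Cm^{(d-1)/2}\|f\|$.

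For $\theta\in\Theta_1$, summing the mixed differences over the other indices gives $\|\nabla_j\theta^*\|_\infty\le\Lambda/m$. If a function $f$ on a $k$-way grid of side $m$ has first differences $O(1/m)$, averaging over a cube of side $w\le m$ gives
$$\|f\|_\infty\le Cw/m+(m/w)^{k/2}\|f\|.\tag{4.1}$$
Apply this to $f^*$, for $f\in\Theta_1-\Theta_1$, with $w=\lceil\sqrt m\rceil$. We get $\omega(\delta)\le C(\log m/m)^{1/2}$, and Corollary 2.8(a) proves the first claim.

For $\Theta_2$ it suffices, by Corollary 2.2, to show $G(1)\le m^{-c}$. We use neighborhood smoothing, as in Zhang, Levina and Zhu (2017). All the following bounds hold simultaneously with probability tending to one, by Gaussian tail bounds.

Split the observation into three independent copies $y_1,y_2,y_3$ of variance $3$. Then $y_1-y_1^*$ estimates $\theta-\theta^*$ uniformly within $C(\log m/m)^{1/2}$.

For two categories of one variable, consider the mean squared difference between the corresponding slices of $\theta^*$. Estimate it by the mean product of the slice differences of $y_1^*$ and $y_2^*$. The error is again at most $C(\log m/m)^{1/2}$. Give each category the $\lceil\sqrt m\rceil$ neighbors with the smallest estimates. Its nearest $\lceil\sqrt m\rceil$ categories in the true order have mean squared difference $O(1/m)$. The chosen neighbors therefore have mean squared difference at most $m^{-1/3}$. By (4.1), applied in the true order, their slices differ from its own uniformly by at most $m^{-c}$.

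Finally, estimate $\theta^*$ in a cell by averaging $y_3^*$ over the product of the $d$ neighborhoods. The bias is $O(m^{-c})$ and the noise is $O(m^{-d/4}\sqrt{\log m})$. □

## 5. Conclusions

When the cell probabilities are comparable and $N$ is of order $K$, polynomial Gaussian rates carry over to the table under every star-shaped constraint on the log probabilities, within a factor $O(\sqrt{\log K})$. For convex constraints, Theorem 2.7 gives the exact order of the worst loss as the table becomes sparser, when the rate is polynomial.

The estimators search exponentially long lists, and we make no claim of computational efficiency. It remains to decide whether the logarithmic factors in Corollary 2.2 are needed, and to find the analogue of Theorem 2.7 for nonconvex models.
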